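\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\until}{\mathbin{\mathsf{U}}}
\newcommand{\inflow}{\operatorname{in}}
\newcommand{\outflow}{\operatorname{out}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sm}{\mathsf{m}}

\title{Convex Scenario Programs for Temporal Logic Planning with a Margin:\\ Subexponential Synthesis in Fixed Dimension and a Trichotomy}
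\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the synthesis of causal policies for temporal logic tasks from samples of a disturbance whose distribution is unknown and arbitrarily correlated in time. The usual scenario programs for this problem are mixed-integer, with worst-case solution times exponential in the horizon $N$. We ask how large a \emph{convex} scenario program must be to match every linearly parametrized feedback policy that performs the task with a given margin. The returned policy may be randomized and need not belong to the parametrized class. Suppose that the system is uniformly stabilizable, that its dimension, the margin and the task are fixed, and that there are polynomially many parameters. Then for every formula of linear temporal logic a linear program of size $2^{\tilde O(\sqrt N)}$ suffices. It gives a-priori guarantees on violation probability and expected cost, within the same bound on time and samples. We also classify all monotone regular specifications. If randomization may cause failure with probability $N^{-\log_2N}$, the logarithm of the least dimension of a convex formulation is, in the worst case, polylogarithmic, $\tilde\Theta(\sqrt N)$ or $\tilde\Theta(N)$. Obstacle avoidance is in the first class, reaching a target is in the second, and no formula of linear temporal logic is in the third. The lower bounds are unconditional. They concern convex and mixed-integer convex formulations, not arbitrary algorithms.
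\end{abstract}

\section{Introduction}
An autonomous system that shares its environment with other agents must complete its task while reacting to their motion. Linear temporal logic (LTL) describes such tasks. The motion of the other agents is often known only through recorded or simulated trajectories, and it is strongly correlated in time. This paper is about the computation needed to turn such trajectories into a feedback policy with a guarantee.

Optimization-based planners encode the specification with binary variables \cite{karaman,wolff}. Reducing their number remains a central concern \cite{kurtz,williams}, because the worst-case solution time is exponential in it. Sessa, Frick, Wood and Kamgarpour \cite{sessa} combined this encoding with disturbance feedback and the scenario approach. They showed that the exact scenario program has no bounded support dimension, so that the theory of convex scenario programs \cite{calafiore} does not apply. They recovered a guarantee by making the binary variables piecewise constant in the disturbance. This is conservative, and it leaves a search over $2^{\Omega(N)}$ binary configurations for horizon $N$.

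Guarantees for non-convex scenario programs also follow from the Vapnik--Chervonenkis dimension \cite{alamo}, from a-posteriori support counts \cite{campi}, or from additive structure \cite{gallo}. These results certify a solution but leave a non-convex program to be solved. Sampling-based abstractions \cite{badings} avoid that program when the noise is independent over time; see \cite{samari} for a survey. Moment relaxations give convex designs of randomized policies for non-convex quadratic constraints imposed in expectation \cite{gramlich}. We know of no earlier method for general LTL tasks and correlated disturbances that matches the best parametrized policy in time subexponential in $N$.

Our starting point comes from learning theory. A learner that may leave the hypothesis class can sometimes replace a hard search by a convex problem \cite{kkms,christiano,rakhlin}, at the price of more data \cite{daniely}. Aaronson, Grier and Schaeffer \cite{ags} proved a trichotomy for the quantum query complexity of regular languages, and we use their square-root bound for star-free languages. Their classes differ from ours: ``always'' and ``eventually'' have the same query complexity, but they fall into different classes here. For binary classification, Chornomaz, Moran and Waknine \cite{cmw} related convex formulations to sign-rank. Our lower bounds take this connection to sequential decisions.

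We compare against linearly parametrized policies that succeed with a margin, and we allow any randomized causal policy as the output. In the following summary the system is uniformly stabilizable. Its dimension, its tracking gain, the margin and the specification are fixed, and the number of policy parameters is polynomial in $N$. We prove the following:
\begin{enumerate*}[label=\roman*)]
\item Every LTL task has a convex formulation, given by a linear program of size $2^{\tilde O(\sqrt N)}$. It uses no binary variables and no partition of the disturbances (Theorem~\ref{thm:upper}).
\item If some parametrized policy almost surely succeeds with the margin, then in time $2^{\tilde O(\sqrt N)}$ one obtains from samples a policy with polynomially small violation probability. Its expected cost is that of the best such policy, up to a term proportional to the margin and a polynomially small error (Theorem~\ref{thm:samples}). Under the randomized exponential time hypothesis, no method that returns a parametrized policy can do this.
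\item For reaching a target, the exponent $1/2$ is optimal among all convex formulations whose randomization causes failure with probability at most $N^{-\log_2N}$ (Theorem~\ref{thm:lower}). For LTL as a whole it is optimal even if that probability is $1/3$ (Proposition~\ref{prop:constant}).
\item At the first of these tolerances, every monotone regular specification lies in one of three decidable classes. Their worst-case dimensions are at most quasi-polynomial, $2^{\tilde\Theta(\sqrt N)}$ and $2^{\tilde\Theta(N)}$ (Corollary~\ref{cor:trichotomy}).
\end{enumerate*}
These results describe the dependence on the horizon. The constants are large and the number of samples is superpolynomial, so we make no claim about practical speed.

\paragraph{Notation}
We write $\|\cdot\|$ for the maximum norm and its induced norm, and call its closed balls boxes. The Euclidean norm is $\|\cdot\|_2$, and $t^+=\max\{t,0\}$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log N$. Implied constants may depend on the specification. The Chebyshev polynomial $T_\ell$ satisfies
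\begin{equation}\label{eq:cheb}
|T_\ell|\le1\text{ on }[-1,1],\qquad T_\ell(1+t)\ge\tfrac12(1+\sqrt{2t})^\ell\quad(t\ge0).
\end{equation}
As is usual in scenario optimization, measurability is taken for granted.

\section{Problem formulation}
We use the model of \cite{sessa}. For a horizon $N\ge2$ and a known initial state $x_0$,
\begin{equation}\label{eq:system}
x_{k+1}=A(w_k)x_k+B(w_k)u_k+c(w_k),\qquad k=0,\dots,N-1 .
\end{equation}
The sequence $\w=(w_0,\dots,w_N)$ has an unknown distribution $\mathbb P$ on a known set, which may be the whole space. A \emph{causal policy} chooses $u_k$ from $w_0,\dots,w_k$. A randomized policy also uses a random seed that is independent of $\w$.

States and inputs must lie in polytopes $\mathcal X\subseteq[-1,1]^{n_x}$ and $\mathcal U\subseteq[-1,1]^{n_u}$. We put $n=n_x+n_u$, $u_N=0$ and $z_k=(x_k,u_k)$. The constraints read $z_k\in\mathcal Z_k$, where $\mathcal Z_k=\mathcal X\times\mathcal U$ for $k<N$ and $\mathcal Z_N=\mathcal X\times\R^{n_u}$.

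\begin{assumption}[Uniform stabilizability]\label{ass:gain}
A matrix function $F$ and a \emph{tracking gain} $G\ge1$ are known such that the following holds for every $\w$. We have $\|[A(w_k)\ B(w_k)]\|\le G$, and every solution of
\[
\tilde x_{k+1}=\big(A(w_k)+B(w_k)F(w_k)\big)\tilde x_k+\Delta_k
\]
with $\|\tilde x_0\|\le1$ and all $\|\Delta_k\|\le1$ satisfies $\|\tilde x_k\|\le G$ and $\|F(w_k)\tilde x_k\|\le G$.
\end{assumption}

Every stabilizable time-invariant pair, such as the double integrator in \cite{sessa}, satisfies this with $G$ independent of $N$.

\subsection{Specifications in uncertain environments}
Let $\Pi$ be a finite set of \emph{literals}. Each literal has a region in $\R^{n_x}$ that depends on the current disturbance in a known way. The region is a polyhedron or the complement of one. The alphabet is $\Sigma=2^\Pi$. For $\tau\ge0$, let $\lambda_\tau(x,w)\in\Sigma$ be the set of literals whose region contains the box of radius $\tau$ around $x$.

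A \emph{specification} is a regular language $L\subseteq\Sigma^*$ that is \emph{monotone}: enlarging the letters of a word of $L$ gives a word of $L$. An LTL formula in positive normal form, read on finite words, defines such a language when $p$ and $\neg p$ are treated as separate literals. A trajectory \emph{succeeds with margin $\gamma$} if the box of radius $\gamma$ around each $z_k$ lies in $\mathcal Z_k$ and
\[
\lambda_\gamma(x_0,w_0)\cdots\lambda_\gamma(x_N,w_N)\in L .
\]
It \emph{succeeds} if this holds with $\gamma=0$, and it \emph{fails} otherwise. Our upper bounds hold for all regions. Our lower bounds choose the regions of distinct literals independently, which is always permitted for formulas in which each proposition occurs with one polarity.

Let $Q$ be the state set of the minimal automaton of $L$. Let $[v]$ be the map $Q\to Q$ induced by a word $v$, acting on the right. The sets $\{[v]:|v|=s\}$ are the powers of one element of a finite semigroup of sets. We can therefore fix $s\ge1$ such that
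\[
M:=\{[v]:|v|=s\}\quad\text{satisfies}\quad M\cdot M=M .
\]

\begin{definition}
The specification $L$ is \emph{locally refutable} if there is a constant $t$ such that every word outside $L$ has at most $t$ positions on which no word of $L$ of the same length agrees with it. It is \emph{counting} if some element of $M$ cyclically permutes two or more states.
\end{definition}

\begin{example}
Obstacle avoidance $\Box\neg p$, the task in both case studies of \cite{sessa}, is locally refutable. So is bounded response, such as $\Box(\neg p\vee q\vee\bigcirc q)$. Reachability $\Diamond p$ and reach-avoid $\neg p\until q$ are not. No LTL formula is counting, since its minimal automaton is counter-free \cite{diekert}. Requiring an even number of visits to a region is counting.
\end{example}

\subsection{Convex formulations of the robust synthesis problem}
A \emph{parametrized policy} has inputs $u_k^h(\w)$ that are affine in $h\in\R^d$, where $d\ge1$. The coefficients are arbitrary known functions of $w_0,\dots,w_k$. This covers the policies $\mathbf H\kappa(\w)$ of \cite{sessa}, including the piecewise-affine ones. By \eqref{eq:system}, the resulting $z_k^h(\w)$ is also affine in $h$ with causal coefficients. An \emph{instance} consists of a horizon, a system, constraints, regions and such a policy class.

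The set of parameters that succeed on a given $\w$ is not convex. We look for other variables in which the problem becomes convex.

\begin{definition}[Convex formulation]\label{def:formulation}
A \emph{convex formulation} of an instance, with dimension $r$, margin $\gamma$ and tolerance $\eta$, consists of convex sets $\mathcal C(\w)\subseteq\R^r$, randomized causal policies $\pi_y$ for $y\in\R^r$, and points $y_h\in\R^r$ for $h\in\R^d$. For every $\w$ it must be
\begin{itemize}
\item \emph{sound}: if $y\in\mathcal C(\w)$, then $\pi_y$ fails on $\w$ with probability at most $\eta$;
\item \emph{complete}: if $h$ succeeds on $\w$ with margin $\gamma$, then $y_h\in\mathcal C(\w)$.
\end{itemize}
\end{definition}

No regularity or computability is required of these maps. Given a formulation, one imposes $y\in\mathcal C(\w)$ for the sampled disturbances and runs $\pi_y$. Convex scenario theory then applies with $r$ in the role of the support dimension. Our question is how small $r$ can be.

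\section{Reformulation as a linear program}

\begin{theorem}\label{thm:upper}
Fix a specification $L$. Consider an instance that satisfies Assumption~\ref{ass:gain}, let $\gamma,\eta\in(0,\frac12)$, and put $\Gamma=nG^2/\gamma$ and $\Lambda=\ln(N\Gamma/\eta)$. There is a convex formulation with margin $\gamma$, tolerance $\eta$ and dimension $r\le(d+1)^D$, where
\[
D=\begin{cases}
O(\Gamma\Lambda)&\text{if $L$ is locally refutable},\\
\Gamma\sqrt N\,\Lambda^{O(1)}&\text{if $L$ is not counting, in particular for every LTL formula},\\
O(\Gamma N\Lambda)&\text{in all cases.}
\end{cases}
\]
Each $\mathcal C(\w)$ is the projection of a polyhedron. For rational data, this polyhedron can be written down, and the transition probabilities of $\pi_y$ evaluated, in time $(Nd)^{O(D)}$ times a polynomial in the bit length of the data.
\end{theorem}

The idea is to round the trajectory of $h$ to a grid at random, with probabilities that are polynomials in $h$. The rounded trajectory defines a flow in a finite graph. We replace the monomials of $h$ by free variables. A feasible point need not come from any $h$, or from any distribution of parameters. It still defines a causal flow, and a causal flow can be followed online.

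\subsection{Polynomial rounding and tracking}
Put $\rho=\gamma/(3G^2)$ and $\tau=2G^2\rho$, so that $\rho+\tau\le\gamma$.

\begin{lemma}\label{lem:round}
For $\delta\in(0,\frac12)$ there are a set $\mathcal G\subset[-1,1]^n$ of at most $(3/\rho)^n$ points and polynomials $\psi_g$, $g\in\mathcal G$, of degree $D_1=O\big(\frac n\rho\ln\frac n{\rho\delta}\big)$ with the following property. For each $z\in[-1,1]^n$, the vector $(\psi_g(z))_g$ is a probability vector that gives mass at most $\delta$ to $\{g:\|g-z\|>\rho\}$.
\end{lemma}

\begin{proof}
Products of univariate solutions with error $\delta/n$ settle the general case, so let $n=1$. Put $m=\lceil2/\rho\rceil$ and $a=1/m$. Let $S(x)$ be the integral of $T_\ell(1+(a^2-t^2)/4)^2$ over $t\in[-2,x]$, normalized so that $S(2)=1$. The integrand is even. By \eqref{eq:cheb} it is at most $1$ for $a\le|t|\le2$ and at least $\frac14(1+a/2)^{2\ell}$ for $|t|\le a/2$. Hence $S(-a)=1-S(a)\le\delta/2$ for some $\ell=O(\frac1\rho\ln\frac1{\rho\delta})$.

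Let $S_0=1$, $S_m=0$ and $S_i(z)=S(z+1-2ai)$ for $0<i<m$. For $1\le i\le m$, give the grid point $-1+(2i-1)a$ the weight $S_{i-1}-S_i$. The weights are nonnegative because $S$ is nondecreasing, and they sum to one. By telescoping, the points above $z+2a$ have total weight at most $S(-a)$, and those below $z-2a$ at most $1-S(a)$. Finally, $2a\le\rho$.
\end{proof}

A \emph{reference} is a sequence of points $g_k=(\xi_k,\upsilon_k)\in\mathcal G$, $k=0,\dots,N$. Its letters are $a_k=\lambda_\tau(\xi_k,w_k)$. Its defect is $\xi_0-x_0$ at step $0$ and
\[
\xi_k-A(w_{k-1})\xi_{k-1}-B(w_{k-1})\upsilon_{k-1}-c(w_{k-1})
\]
at step $k\ge1$. Step $k$ is \emph{valid} if its defect has norm at most $2G\rho$ and the box of radius $\tau$ around $g_k$ lies in $\mathcal Z_k$. The reference is \emph{good} if all steps are valid and $a_0\cdots a_N\in L$. As in hierarchical planning \cite{fainekos}, we track a reference by
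\begin{equation}\label{eq:track}
u_k=\upsilon_k+F(w_k)(x_k-\xi_k),\qquad k<N .
\end{equation}

\begin{lemma}\label{lem:track}
Tracking a good reference succeeds, with $\|x_k-\xi_k\|\le\tau$ for $k\le N$ and $\|u_k-\upsilon_k\|\le\tau$ for $k<N$. If $h$ succeeds on $\w$ with margin $\gamma$, then every reference with $\|g_k-z_k^h(\w)\|\le\rho$ for all $k$ is good.
\end{lemma}

\begin{proof}
The error $x_k-\xi_k$ obeys the recursion in Assumption~\ref{ass:gain}, with initial value and inputs of norm at most $2G\rho$. This gives the two bounds. Hence the constraints hold and $a_k\subseteq\lambda_0(x_k,w_k)$, and monotonicity of $L$ gives success.

In the second statement, the defects are at most $(1+G)\rho\le2G\rho$. The $\tau$-box around $g_k$ lies in the $\gamma$-box around $z_k^h$. So all steps are valid and $a_k\supseteq\lambda_\gamma(x_k^h,w_k)$.
\end{proof}

\subsection{From flows to causal policies}
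A \emph{flow scheme} of degree $D$ consists of the following data.
\begin{itemize}
\item A finite directed graph with a root in layer $-1$ and further layers $0,\dots,N$. Edges join consecutive layers, and every node other than the root carries a point of $\mathcal G$.
\item For each $\w$, a set of \emph{bad} edges such that every path from the root to layer $N$ without bad edges carries a good reference.
\item For each edge $e$ entering layer $k$, a polynomial $\phi_e(h,\w)$ of degree at most $D$ in $h$, whose coefficients depend only on $w_0,\dots,w_k$.
\end{itemize}
Let $y_h$ be the vector of all monomials in $h$ of degree at most $D$. It has $r\le(d+1)^D$ entries. Let $f_e=f_e(y,\w)$ be the linear form in $y$ with $f_e(y_h,\w)=\phi_e(h,\w)$. Let $\inflow(v)$ and $\outflow(v)$ be the sums of $f_e^+$ over the edges entering and leaving $v$, with $\inflow(\text{root})=1$. Define
\begin{equation}\label{eq:residual}
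R(y,\w)=\sum_{v\text{ not in layer }N}\Big(\inflow(v)-\sum_{e\text{ leaving }v}f_e\Big)^{+}+\sum_{e\text{ bad}}f_e^+ .
\end{equation}
This function is convex in $y$. With one auxiliary variable for each positive part, the set
\[
\mathcal C(\w):=\{y:R(y,\w)\le\eta\}
\]
is described by linear inequalities.

The policy $\pi_y$ walks through the graph. At time $k$ it is at a node $v$ of layer $k-1$. It takes an edge $e$ leaving $v$ with probability $f_e^+/\max\{\inflow(v),\outflow(v)\}$, where $0/0=0$. It then applies \eqref{eq:track} with the grid point of the new node. With the remaining probability it stops and applies zero input from then on. This policy is causal.

\begin{lemma}\label{lem:flow}
For all $y$ and $\w$, the walk uses edge $e$ with probability at most $f_e^+$. It stops or uses a bad edge with probability at most $R(y,\w)$. In particular, the sets $\mathcal C(\w)$ are sound.
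\end{lemma}

\begin{proof}
By induction over the layers, $v$ is visited with probability at most $\inflow(v)$, and therefore each edge leaving $v$ is used with probability at most $f_e^+$. The walk stops at $v$ with probability at most $(\inflow(v)-\outflow(v))^+$, which is at most the term for $v$ in \eqref{eq:residual}. A union bound gives the second claim, and Lemma~\ref{lem:track} gives soundness.
\end{proof}

It remains to find schemes of low degree for which $R(y_h,\w)\le\eta$ whenever $h$ succeeds on $\w$ with margin $\gamma$. In that case all $z_k^h$ lie in $[-1,1]^n$.

\subsection{Encoding of general specifications}\label{sec:general}
A \emph{soft version} of a finite-valued function $\chi$ on words of a given length is a family of real functions $(p_v)$, indexed by the possible values of $\chi$, that forms a probability vector on every word. It has \emph{error} $\delta$ if $p_{\chi(a)}(a)\ge1-\delta$ for all words $a$. It has \emph{degree} $D_0$ if every $p_v$ is a sum of functions of at most $D_0$ letters each.

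\begin{lemma}\label{lem:soft}
If $L$ is not counting, then for each $k\le N$ the automaton state after $k$ letters has a soft version $(p_{k,q})_{q\in Q}$ with error $\delta$ and degree $D_0=\sqrt N\ln^{O(1)}(N/\delta)$. It can be computed in time $N^{O(D_0)}$.
\end{lemma}

The degree bound is due to \cite{ags}. Appendix~\ref{app:soft} gives a direct construction. For arbitrary $L$ we use the exact indicators of the states, with $D_0=N$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}, second and third case]
Each of the layers $0,\dots,N$ is a copy of $\mathcal G\times Q$, the root carries the initial state, and consecutive layers are completely joined. An edge from $(g,q)$ to $(g',q')$ entering layer $k$ determines step $k$ and the letter $a_k$. It is bad if that step is invalid, if $q'\ne q[a_k]$, or if $k=N$ and $q'$ is not accepting.

Draw $g_0,\dots,g_N$ independently, with $g_j$ distributed as $\psi(z_j^h)$, and define
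\[
\phi_e(h,\w)=\E\big[\mathbf 1\{g_{k-1}=g,\ g_k=g',\ q[a_k]=q'\}\;p_{k,q}(a_0,\dots,a_{k-1})\big].
\]
The condition on $g_{k-1}$ is omitted for $k=0$. For general $h$ the expectation means the sum with weights $\prod_j\psi_{g_j}(z_j^h)$. Since $\sum_g\psi_g$ is identically $1$, a function of $D_0+2$ of the points $g_j$ has an expectation of degree at most $(D_0+2)D_1$ in $h$. The coefficients of $\phi_e$ involve only $w_0,\dots,w_k$. So this is a flow scheme of degree $(D_0+2)D_1$.

Suppose $h$ succeeds on $\w$ with margin $\gamma$. The random reference and its true automaton run form a random path. Let $\phi^*_e$ be the probability that this path uses $e$. Then $\phi^*$ is a conserved unit flow, and
\begin{equation}\label{eq:tv}
\sum_{e\text{ entering layer }k}|\phi_e-\phi_e^*|\le2\delta\qquad\text{for every }k .
\end{equation}
By Lemmas~\ref{lem:round} and~\ref{lem:track}, the path contains a bad edge with probability at most $(N+1)\delta$. Thus $\phi^*$ gives the bad edges total weight at most $(N+1)^2\delta$. Each edge occurs at most three times in \eqref{eq:residual}, so
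\[
R(y_h,\w)\le(N+1)^2\delta+6(N+1)\delta\le3(N+1)^2\delta .
\]
Take $\delta=\eta/(3(N+1)^2)$. Then the formulation is complete and $D_1=O(\Gamma\Lambda)$.

The graph has $O(N|\mathcal G|^2)$ edges, and $|\mathcal G|\le2^{O(\Gamma)}$. Letters and validity are decided by linear programming. Expanding the $\phi_e$ into monomials takes $(Nd)^{O(D)}$ operations. This gives the time bound.
\end{proof}

\subsection{Encoding of locally refutable specifications}
For a constant $T$, the \emph{window} of time $k$ is $I_k=\{\max(0,k-T),\dots,k\}$.

\begin{lemma}\label{lem:alternative}
If $L$ is locally refutable then (a) holds, and otherwise (b) holds. The case can be decided from the automaton.
\begin{enumerate}[label=(\alph*)]
\item There are constants $T,t$ and a rule that marks at most $t$ times of each word. The rule decides on time $k$ from $k$, the earlier marks, and the letters in their windows and in $I_k$. If $a_0\cdots a_N\notin L$, then no word of $L$ of that length agrees with it on $I_N$ and on the windows of all marked times.
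\item There are words $\alpha,\omega$, with $\alpha$ nonempty, and words $v_0,v_1$ of length $s$ such that $\alpha v_{i_1}\cdots v_{i_m}\omega\in L$ if and only if some $i_j$ equals $1$. This holds for all $m$ and all $i_1,\dots,i_m\in\{0,1\}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:alternative}. Case (b) says that $L$ contains a copy of reachability.

\begin{proof}[Proof of Theorem~\ref{thm:upper}, first case]
Use the rule in (a), with the convention that it adds no mark once there are $t$ marks. A node of layer $k$ consists of a set $S\subseteq\{0,\dots,k\}$ with $|S|\le t$ and a stored point $g_j\in\mathcal G$ for each $j\in I_k\cup\bigcup_{i\in S}I_i$. It carries $g_k$. The root stores nothing. A node with set $S$ in layer $k-1$ is joined to a node with set $S'$ in layer $k$ if $S'\setminus\{k\}=S$ and the points stored by both agree. The edge stores the points of its tail together with $g_k$. These include all points of its head.

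Call the edge \emph{consistent} if membership of $k$ in $S'$ follows the marking rule. Put $\phi_e=\prod_j\psi_{g_j}(z_j^h)$, with $j$ running over the positions stored by $e$, if $e$ is consistent. Put $\phi_e=0$ otherwise. The edge is bad if it is inconsistent, if step $k$ is invalid, or if $k=N$ and no word of $L$ of length $N+1$ agrees with its stored letters. By (a), this is a flow scheme. Its degree is $O(D_1)$.

Suppose $h$ succeeds on $\w$ with margin $\gamma$. Let $\psi_v$ be the product of $\psi_{g_j}(z_j^h)$ over the positions stored by $v$. Each node outside layer $N$ has exactly one consistent outgoing edge for each new grid point, so its outgoing weights sum to $\psi_v$. All predecessors of a node store the same positions. Summing over the points that are dropped therefore gives $\inflow(v)\le\psi_v$. Hence the first sum in \eqref{eq:residual} vanishes at $y_h$.

If all points stored by a consistent edge are within $\rho$ of the corresponding $z_j^h$, then they extend to a good reference by Lemma~\ref{lem:track}, and the edge is not bad. So for each pair $(k,S)$ the bad edges have weight at most $(N+1)\delta$. It follows that $R(y_h,\w)\le(N+2)^{t+2}\delta$, and we take $\delta=\eta/(N+2)^{t+2}$. The graph has $(N|\mathcal G|)^{O(1)}$ edges, and one pass through the automaton decides whether a partial word extends to a word of $L$. The time bound follows as before.
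\end{proof}

\section{Generalization guarantees from samples}
We now add an objective $l(\mathbf z,\w)=\sum_{k=0}^Nl_k(z_k,\w)$, where $l_N$ does not depend on the dummy input $u_N$. Assume that $0\le l_k\le\bar l_k$ for constants with $\sum_k\bar l_k\le1$, and that $l$ is $C_l$-Lipschitz in $\mathbf z$ for the maximum norm. For the scheme of Section~\ref{sec:general}, let $k(e)$ and $g(e)$ be the layer and the grid point of the head of $e$, and put
\[
\Phi(y,\w)=R(y,\w)+\sum_e l_{k(e)}\big(g(e),\w\big)\,f_e^+ .
\]
Given $K$ batches of $K'$ independent samples $\w^{(i,j)}$ each, consider the linear program
\begin{equation}\label{eq:lp}
\min_{y,\theta}\ \theta\quad\text{s.t.}\quad R(y,\w^{(i,j)})\le\eta\ \ \forall i,j,\qquad \frac1{K'}\sum_{j=1}^{K'}\Phi(y,\w^{(i,j)})\le\theta\ \ \forall i .
\end{equation}
Ties are broken by minimizing $\|y\|_2$, which is a convex quadratic program.

\begin{algorithm}[h]
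\caption{Policy synthesis without binary variables}\label{alg}
\begin{algorithmic}[1]
\Require instance, margin $\gamma$, violation and confidence parameters $\epsilon,\beta\in(0,1)$
\State set $\eta=\epsilon/5$ and build the scheme of Section~\ref{sec:general}, of dimension $r$
\State let $K$ be the least integer above $r+1$ with $\binom K{r+1}(1-\eta)^{K-r-1}\le\beta/2$
\State set $K'=\lceil\ln(2K/\beta)/(2\eta^2)\rceil$, draw $KK'$ samples and solve \eqref{eq:lp}
\State \Return $\pi_{y^\star}$ for the optimizer $(y^\star,\theta^\star)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:samples}
Let $L$ be non-counting, for example given by an LTL formula, let Assumption~\ref{ass:gain} hold, and let $\gamma\in(0,\frac12)$. Suppose that the set $\mathcal H_\gamma$ of parameters that succeed with margin $\gamma$ on $\mathbb P$-almost every $\w$ is nonempty. With probability at least $1-\beta$ over the samples, Algorithm~\ref{alg} returns a randomized causal policy that fails with probability at most $\epsilon$ and has expected cost at most
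\[
\inf_{h\in\mathcal H_\gamma}\E\,l\big(\mathbf z^h(\w),\w\big)+C_l\gamma+\epsilon .
\]
Let $L,n,G,\gamma$ be fixed. Let $d$, $1/\epsilon$, $\ln(1/\beta)$ and the time to evaluate the rational problem data at a sample be polynomial in $N$. Then the number of samples and the running time are $2^{\tilde O(\sqrt N)}$.
\end{theorem}

\begin{proof}
Fix $h\in\mathcal H_\gamma$ with expected cost within $\eta$ of the infimum. By completeness, \eqref{eq:lp} is almost surely feasible. Since $\theta\ge0$ on the feasible set, the optimizer exists and is unique, and the same holds for every nonempty subset of the batches.

We first use the standard argument of \cite{calafiore}. The points that are better than the optimizer, in the lexicographic order of $(\theta,\|y\|_2)$, form a convex subset of $\R^{r+1}$. By Helly's theorem, some $r+1$ batches already exclude this set, so they have the same optimizer. Fix $r+1$ batches. If their optimizer violates a fresh batch with probability above $\eta$, then it satisfies the other batches with probability at most $(1-\eta)^{K-r-1}$. By a union bound, with probability at least $1-\beta/2$ the point $(y^\star,\theta^\star)$ violates a fresh batch with probability at most $\eta$. By soundness, $\pi_{y^\star}$ then fails with probability at most $2\eta$.

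If the walk is completed without bad edges, the cost exceeds that of the reference by at most $C_l\tau$. Otherwise the cost is at most $1$. By Lemma~\ref{lem:flow}, the expected cost of $\pi_y$ given $\w$ is therefore at most $\min\{1,\Phi(y,\w)+C_l\tau\}$. Averaging over a fresh batch shows that $\pi_{y^\star}$ has expected cost at most $\theta^\star+C_l\tau+\eta$.

In the other direction, \eqref{eq:tv} and Lemma~\ref{lem:round} give, for almost every $\w$,
\[
\Phi(y_h,\w)\le\eta+l(\mathbf z^h,\w)+C_l\rho+(N+3)\delta\le l(\mathbf z^h,\w)+C_l\rho+2\eta .
\]
By Hoeffding's inequality, with probability at least $1-\beta/2$ every batch average of $l(\mathbf z^h,\w)$ is at most its mean plus $\eta$. Then $\theta^\star\le\E\,l(\mathbf z^h,\w)+C_l\rho+3\eta$. The cost bound follows from $\rho+\tau\le\gamma$ and $5\eta=\epsilon$.

Finally, $K=O((r\ln(1/\eta)+\ln(1/\beta))/\eta)$. Linear and convex quadratic programs are solvable in polynomial time, so Theorem~\ref{thm:upper} gives the last claim.
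\end{proof}

\begin{remark}
Without an objective, the first part of the proof applies to any flow scheme. For locally refutable $L$, time and sample size are then quasi-polynomial. The policy can also be made deterministic in this case. Run the method with $\epsilon\beta$ in place of $\epsilon$ and fix one random seed. By Markov's inequality, the violation probability is at most $\epsilon$ with confidence $1-2\beta$.
\end{remark}

\begin{remark}
It is essential to leave the parametrized class. Take $\Diamond p$, $x_0=0$, $x_{k+1}=u_k$, $\mathcal X=\mathcal U=[-1,1]$ and the open-loop policies $u^h_{k-1}=h_k$. Let $\w$ encode a uniformly random clause of a satisfiable 3-CNF formula in $N$ variables. The target at time $k$ is $\{x\ge\frac14\}$, $\{x\le-\frac14\}$ or empty, according as variable $k$ occurs in the clause positively, negatively or not at all. A satisfying assignment gives $h\in\{\pm\frac12\}^N$ that always succeeds with margin $\frac14$. Conversely, if $h$ fails with probability below $1/(8N^3)$, its signs satisfy the formula. Returning such an $h$ in time $2^{o(N)}$ would refute the randomized exponential time hypothesis \cite{eth}.
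\end{remark}

\section{Lower bounds for all convex formulations}

\begin{theorem}\label{thm:lower}
Fix a specification $L$. In each case below, and for all large $N$ in an arithmetic progression, there is an instance with $n_x=n_u=1$, $G=O(1)$ and $d=O(N^2)$ on which every convex formulation with margin $\frac1{16}$ and tolerance $\eta$ obeys the stated bound.
\begin{enumerate}[label=(\roman*)]
\item If $L$ is not locally refutable and $\eta\le N^{-\log_2N}$, then $\log r=\Omega(\sqrt{N/\log N})$.
\item If $L$ is not locally refutable and $\eta\le N^{-\ell}$ for a fixed integer $\ell\ge1$, then $\log r=\Omega(N^{\ell/(2\ell+1)})$.
\item If $L$ is counting and $\eta<1/|Q|$, then $\log r=\Omega(N)$.
\end{enumerate}
\end{theorem}

The proof finds environments that no causal policy can handle simultaneously. Each of them is handled by some distribution of parameters, and these distributions have the same low-order moments.

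\subsection{From tests to dimension bounds}
For measures on $\{\pm1\}^m$, write $\mu\equiv\mu'$ if they give the same integral to all polynomials of degree less than $D$.

A \emph{test} has $m$ hidden signs and $n_s$ \emph{scripts}. The times $0,\dots,N$ are divided into consecutive \emph{slots} of length at most $s$, in the same way for all scripts. A script assigns to each slot an index in $\{1,\dots,m\}$ and two words $v^-,v^+$ of the length of the slot. In the first slot the two words are equal. A choice of one sign per slot \emph{wins} the script if the selected words concatenate to a word of $L$. Let $E_j$ be the set of $b\in\{\pm1\}^m$ for which choosing $b_i$ in every slot of index $i$ wins script $j$. The test has \emph{order} $D\ge1$ if:
\begin{enumerate}[label=(T\arabic*)]
\item No rule wins all scripts, if it chooses the sign of each slot from the indices up to that slot and the word pairs of the earlier slots.
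\item There are probability distributions $\mu_1\equiv\dots\equiv\mu_{n_s}$ with $\mu_j(E_j)\ge1-12^{-D}$.
\end{enumerate}

\begin{lemma}\label{lem:lift}
A test of order $D$ yields an instance with $n_x=n_u=1$, $G=s$ and $d=O(m(D+\log m))$ on which every convex formulation with margin $\frac1{16}$ and tolerance $\eta<1/n_s$ has $r+1\ge2^D/n_s$.
\end{lemma}

As in \cite{razborov}, the proof combines the pattern matrix method \cite{pattern} with Forster's theorem. Smoothing by a gapped majority was used for sign-rank in \cite{bouland}. Forster's theorem \cite{forster} applies to a finite family of at least $r'$ vectors in $\R^{r'}$, any $r'$ of which are linearly independent. It provides an invertible linear map after which the normalized vectors have average outer product $I/r'$.

\begin{proof}
\emph{The instance.} Put $m'=\lceil32\ln(12^Dm)\rceil$. The parameter $h$ has entries $h_{i,l,\iota}$ with $i\le m$, $l\le m'$ and $\iota\le144$. A \emph{key} $\zeta$ consists of an address $\iota_{il}\in\{1,\dots,144\}$ and a sign $\varsigma_{il}$ for each pair $(i,l)$. Put
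\[
X_{il}=\varsigma_{il}\,h_{i,l,\iota_{il}} .
\]
There is one disturbance sequence $\w(\zeta,j)$ for each key and script. Its entry $w_k$ contains $k$, the key, the two letters that the script offers at time $k$, and, for $k<N$, the index $i$ of the slot containing $k+1$. The parametrized policy is $u_k^h=\frac1{2m'}\sum_lX_{il}$.

Let $x_0=0$ and $\mathcal X=\mathcal U=[-1,1]$. Let $x_{k+1}=u_k$ if $k+1$ starts a slot, and $x_{k+1}=x_k$ otherwise. Assumption~\ref{ass:gain} holds with $F=0$ and $G=s$. The region of a literal is $\R$ if it belongs to both letters, and empty if it belongs to neither. It is $\{x\ge\frac1{32}\}$ or $\{x\le-\frac1{32}\}$ if it belongs only to the plus or only to the minus letter. Open half-lines serve equally well for negated propositions.

From now on $h\in\{\pm1\}^d$, so $|u_k^h|\le\frac12$. Such an $h$ succeeds on $\w(\zeta,j)$ with margin $\frac1{16}$ whenever
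\begin{equation}\label{eq:success}
\text{there is }b\in E_j\text{ with }\quad\frac{b_i}{m'}\sum_lX_{il}\ge\frac14\quad\text{for all }i .
\end{equation}

\emph{Separation.} Fix $\zeta$. Under any policy the state is constant on each slot, and its label is contained in the letter selected by its sign, with zero counted as plus. By monotonicity, success implies that these signs win the script. By (T1), a policy with a fixed seed fails on some $\w(\zeta,j)$. So a randomized policy fails on some $\w(\zeta,j)$ with probability at least $1/n_s$. By soundness, the sets $\mathcal C(\w(\zeta,j))$ have no common point.

Let $P_j\subseteq\mathcal C(\w(\zeta,j))$ be the convex hull of the points $y_h$ for which \eqref{eq:success} holds. It is nonempty because $E_j$ is. Strictly separate $\prod_jP_j$ from the diagonal of $(\R^r)^{n_s}$. This gives linear forms that sum to zero and whose minima over the $P_j$ have a positive sum. After adding constants that sum to zero, each form is positive on its polytope. With $\tilde y_h=(y_h,1)$ we obtain functions
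\[
Y_j(h,\zeta)=\langle\tilde y_h,\theta_{\zeta,j}\rangle,\qquad\sum_j\theta_{\zeta,j}=0,\qquad Y_j>0\text{ under \eqref{eq:success}} .
\]
These properties survive a small perturbation of the $\tilde y_h$ and a change of basis. They also survive positive rescaling of any $\tilde y_h$ or any tuple $(\theta_{\zeta,j})_j$. If $r+1>2^d$ we are done, since $d\ge D$. Otherwise Forster's theorem lets us assume $\|\tilde y_h\|_2=1$, $\E\,\tilde y_h\tilde y_h^\top=I/(r+1)$ and $\sum_j\|\theta_{\zeta,j}\|_2^2=1$. Here $\E$ refers to independent uniform $h$ and $\zeta$. Then $|Y_j|\le1$ and
\begin{equation}\label{eq:iso}
\sum_j\E\,Y_j^2=\frac1{r+1}.
\end{equation}

\emph{A Fourier estimate.} For a set $S$ of pairs $(i,l)$, put $X_S=\prod_{(i,l)\in S}X_{il}$. If $Z=\langle\varphi(h),\vartheta(\zeta)\rangle$ for vectors of Euclidean norm at most one, then
\begin{equation}\label{eq:fourier}
\sum_S12^{|S|}\,\big|\E[ZX_S]\big|\le1 .
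\end{equation}
To see this, condition on the addresses $\iota$. Then $\E[ZX_S\mid\iota]=\langle\hat\varphi(S^\iota),\hat\vartheta_\iota(S)\rangle$, where $S^\iota=\{(i,l,\iota_{il}):(i,l)\in S\}$ and the hats denote Fourier coefficients in $h$ and in $\varsigma$. The set $S^\iota$ determines $S$ and is uniform over $144^{|S|}$ possibilities. By Parseval's identity,
\[
\sum_S144^{|S|}\,\E_\iota\|\hat\varphi(S^\iota)\|_2^2\le1,\qquad\sum_S\E_\iota\|\hat\vartheta_\iota(S)\|_2^2\le1 .
\]
The Cauchy--Schwarz inequality gives \eqref{eq:fourier}. The estimate applies to $Y_j$ and, by taking tensor squares, to $Y_j^2$.

\emph{Extrapolation.} For $t\in[0,1]$, let $\E_{j,t}$ be expectation under the density
\[
\E_{b\sim\mu_j}\prod_{i,l}(1+tb_iX_{il})=\sum_St^{|S|}\hat\mu_j(S)X_S,\qquad\hat\mu_j(S)=\E_{b\sim\mu_j}\prod_{(i,l)\in S}b_i .
\]
For $|S|<D$ the number $\hat\mu_j(S)$ does not depend on $j$. Since $\sum_jY_j=0$, these terms cancel in $\sum_j\E_{j,t}Y_j$. By \eqref{eq:fourier}, that sum is at most $n_s12^{-D}$.

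Given $b$, the $X_{il}$ are independent with means $tb_i$. For $t\ge\frac12$, (T2) and Hoeffding's inequality show that \eqref{eq:success} fails with probability at most $12^{-D}+me^{-m'/32}\le2\cdot12^{-D}$. Hence $\E_{j,t}Y_j^2\le\E_{j,t}|Y_j|\le\E_{j,t}Y_j+4\cdot12^{-D}$, and
\[
0\le\Psi(t):=\sum_j\E_{j,t}Y_j^2\le5n_s12^{-D}\qquad(\tfrac12\le t\le1).
\]
The function $\Psi$ is a polynomial in $t$. By \eqref{eq:fourier}, its terms of degree at least $D$ contribute at most $n_s12^{-D}$ in absolute value on $[0,1]$. The remaining polynomial is therefore bounded by $6n_s12^{-D}$ on $[\frac12,1]$. By the extremal property of Chebyshev polynomials, its value at $0$ exceeds this bound by a factor of at most $T_{D-1}(3)\le6^{D-1}$. By \eqref{eq:iso} that value is $1/(r+1)$. Thus $1/(r+1)\le n_s2^{-D}$.
\end{proof}

\subsection{Reaching a target}
A policy may reach the target in a different way than the parametrized policy does, so hardness of evaluating the formula is not enough. We need a test in which every opportunity to reach the target might be a trap.

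Put $m_0=4D^2$, let $o=(-1,\dots,-1)\in\{\pm1\}^{m_0}$, and let $\delta_o$ be the unit mass at $o$. There are probability distributions $\nu,\nu'$ on $\{\pm1\}^{m_0}\setminus\{o\}$ with
\begin{equation}\label{eq:or}
\tfrac32\nu'\equiv\delta_o+\tfrac12\nu .
\end{equation}
Otherwise, separation gives a polynomial $p$ of degree less than $D$ with $p(o)+\frac12\min p>\frac32\max p$, where the extrema exclude $o$. After shifting and scaling, $p(o)=1$ and $0\le p<\frac23$ elsewhere. Symmetrization gives a univariate polynomial with values in $[0,1]$ at $0,\dots,m_0$ that drops by at least $\frac13$ between $0$ and $1$. By the Ehlich--Zeller and Rivlin--Cheney bound, as used in \cite{nisan}, such a polynomial has degree at least $\sqrt{m_0/4}=D$. This is a contradiction.

A \emph{game} is a test in simplified form. In each slot the script declares that plus \emph{hits}, that minus hits, or that neither does. A choice of signs wins if it hits at least once. Let $\sigma_{J,\ell}=\sum_{i\le\ell}\binom Ji$.

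\begin{lemma}\label{lem:game}
For all $J,\ell\ge0$ there is a game satisfying (T1), with $Jm_0$ slots, $(\sigma_{J,\ell}-1)m_0$ hidden signs and at most $(1+Jm_0)^\ell$ scripts. Moreover, there are probability distributions $\mu_j$ and nonnegative measures $\bar\mu_j$ of mass at most $2^{1-\sigma_{J,\ell}}$ such that
\[
\mu_i\equiv\mu_j\ \text{ and }\ \bar\mu_i\equiv\bar\mu_j\ \text{ for all }i,j,\qquad\mu_j\le\bar\mu_j\text{ outside }E_j .
\]
\end{lemma}

\begin{proof}
If $J=0$ or $\ell=0$, take no hidden signs and a single script in which nothing hits, with a fixed dummy index in all slots. Both measures are the unit mass on the one-point space.

Otherwise let $\mathcal T'$ and $\mathcal T''$ be the games for $(J-1,\ell)$ and $(J-1,\ell-1)$, on disjoint hidden signs. We mark their measures with primes accordingly. Add $m_0$ new signs, which are read in order in $m_0$ new initial slots. There are two kinds of scripts.
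\begin{itemize}
\item Script $(0,j)$, for $j$ in $\mathcal T'$: plus hits in every new slot, and then $j$ is played.
\item Script $(k,j)$, for $1\le k\le m_0$ and $j$ in $\mathcal T''$: plus hits in the new slots before $k$, minus hits in slot $k$, nothing hits in the other new slots, and then $j$ is played.
\end{itemize}
The number of signs is as claimed because $\sigma_{J,\ell}=\sigma_{J-1,\ell}+\sigma_{J-1,\ell-1}$. With $x=1+(J-1)m_0$, the number of scripts is at most $x^\ell+m_0x^{\ell-1}\le(x+m_0)^\ell$.

For (T1), consider the choices that a rule makes in the new slots of the scripts $(0,j)$. If all are minus, it has no hit there, and by induction it loses one of these scripts. If its first plus is in slot $k$, it makes the same first $k$ choices in the scripts $(k,j)$. It has no hit in their new slots, and by induction it loses one of them.

Fix scripts $j'$ of $\mathcal T'$ and $j''$ of $\mathcal T''$. For $j$ in $\mathcal T'$, let $\mu_j^\circ$ be the restriction of $\mu'_j$ to the complement of its winning set. Define
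\begin{align*}
\mu_{(0,j)}&=\Big[\delta_o\otimes(\mu'_j-\mu_j^\circ)+\tfrac12\nu\otimes(\bar\mu'_j-\mu_j^\circ)+\tfrac32\nu'\otimes\mu_j^\circ\Big]\otimes\mu''_{j''},\\
\mu_{(k,j)}&=\Big[\delta_o\otimes\mu'_{j'}+\tfrac12\nu\otimes\bar\mu'_{j'}\Big]\otimes\mu''_j,\\
\bar\mu_{(k,j)}&=\tfrac12\nu\otimes\bar\mu'_{j'}\otimes\bar\mu''_j,\qquad\qquad\bar\mu_{(0,j)}=\bar\mu_{(1,j'')} .
\end{align*}
These measures are nonnegative, because $\mu_j^\circ\le\bar\mu'_j$. By \eqref{eq:or}, the terms containing $\mu_j^\circ$ cancel on polynomials of degree less than $D$. Since $\equiv$ is preserved by products, all the new $\mu$ are equivalent, and so are all the new $\bar\mu$.

The measure $\mu_{(0,j)}$ is supported on $E_{(0,j)}$. Its first term wins in $\mathcal T'$, and the other two contain a plus among the new signs. A point outside $E_{(k,j)}$ has a plus as its $k$-th new sign, and its $\mathcal T''$-part loses script $j$. On such points the $\delta_o$ term vanishes and $\mu''_j\le\bar\mu''_j$, so $\mu_{(k,j)}\le\bar\mu_{(k,j)}$. The mass of each new $\bar\mu$ is at most
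\[
\tfrac12\cdot2^{1-\sigma_{J-1,\ell}}\cdot2^{1-\sigma_{J-1,\ell-1}}=2^{1-\sigma_{J,\ell}} .
\]
Finally, divide all measures by the common mass of the new $\mu$, which is at least one.
\end{proof}

The two error masses multiply, while the horizon grows by only $m_0$ slots. So $O(\log D)$ rounds suffice to make the error exponentially small in $D$.

\begin{proof}[Proof of Theorem~\ref{thm:lower} (i) and (ii)]
Take the words of Lemma~\ref{lem:alternative}(b), and horizons with $N+1-|\alpha|-|\omega|$ divisible by $s$. Turn the game into a test by giving the word $v_1$ to a sign that hits and $v_0$ to every other sign. Put $\alpha$ in front, and append copies of $v_0$ and then $\omega$. For these fixed parts use slots of length one with a fixed index and two equal letters. If $\sigma_{J,\ell}\ge5D$, then $2^{1-\sigma_{J,\ell}}\le12^{-D}$ and the test has order $D$.

For (i) take $J=\ell=\lceil\log_2(5D)\rceil$. For (ii) take the least $J$ with $\sigma_{J,\ell}\ge5D$, which is $O(D^{1/\ell})$. In both cases $\sigma_{J,\ell}\le10D$. Choose the largest $D$ with $sJm_0\le N/2$, so that the test fits into the horizon for large $N$. This gives $D=\Omega(\sqrt{N/\log N})$ in (i) and $D=\Omega(N^{\ell/(2\ell+1)})$ in (ii).

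We have $m=O(D^3)$ and $n_s<N^\ell$, and in (i) $\ell\le\log_2N$ for large $N$. So $\eta<1/n_s$. Lemma~\ref{lem:lift} gives an instance with $d=O(D^4)=O(N^2)$ and $\log_2(r+1)\ge D-\ell\log_2N=\Omega(D)$.
\end{proof}

\subsection{Counting specifications and the trichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:lower} (iii)]
Let $\sm\in M$ rotate a cycle of $n_s\ge2$ states. Let $v_1$ and $v_0$ be words of length $s$ that induce $\sm$ and its idempotent power. Then $v_0$ fixes every state of the cycle. By minimality, some word $\omega$ is accepted from one state of the cycle and rejected from another. Let $\alpha$ be a nonempty word that leads to the first of them.

Script $j\in\{1,\dots,n_s\}$ begins with $\alpha$. It continues with $m=(n_s-1)D$ slots of distinct indices, each with $(v^-,v^+)=(v_0,v_1)$. It ends with $v_1^jv_0^{n_s-j}$, padding by copies of $v_0$, and $\omega$. The $m$ signs are chosen before the scripts differ, and some value of $j$ rotates the resulting state to one that rejects $\omega$. So (T1) holds.

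To define $\mu_j$, choose $D$ residues modulo $n_s$ uniformly, subject to their sum being $-j$. Write each residue in unary in its own group of $n_s-1$ signs. Then $\mu_j(E_j)=1$. Any $D-1$ of the residues are independent and uniform, so (T2) holds. We may take $D=\Omega(N)$, and Lemma~\ref{lem:lift} applies because $n_s\le|Q|$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that no specification is both locally refutable and counting. Together they give the classification.

\begin{corollary}\label{cor:trichotomy}
Fix a specification $L$ and a sufficiently large constant $C$. Consider the instances with horizon at most $N$, $d\le N^3$ and $n,G\le C$. Let $r_L(N)$ be the least $r$ such that each of them has a convex formulation of dimension at most $r$, with margin $\frac1{16}$ and tolerance $N^{-\log_2N}$. Then
\[
\log r_L(N)=\begin{cases}
O(\log^3N)&\text{if $L$ is locally refutable},\\
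\tilde\Theta(N)&\text{if $L$ is counting},\\
\tilde\Theta(\sqrt N)&\text{otherwise.}
\end{cases}
\]
\end{corollary}

\begin{remark}
The lower bounds extend to formulations with $n_b$ binary variables shared by all samples, the format used in \cite{sessa}, provided they are sound and complete. Such a formulation has convex sets $\mathcal C_i(\w)\subseteq\R^r$ and policies $\pi_{i,y}$ for each binary configuration $i$. Consider the points $(t_i,t_iy_i)_i$, where $t$ is a probability vector and $y_i\in\mathcal C_i(\w)$ whenever $t_i>0$. They form a convex set, and running $\pi_{i,y_i}$ with probability $t_i$ is sound. This is a convex formulation of dimension $2^{n_b}(r+1)$. Hence $n_b+\log_2(r+1)$ obeys the bounds of Theorem~\ref{thm:lower}.
\end{remark}

\subsection{Constant tolerance}
For reachability we needed a small tolerance. With nested formulas the exponent approaches $1/2$ at every tolerance below $1/2$.

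\begin{proposition}\label{prop:constant}
For every $a<\frac12$ there is an LTL formula with the following property. For infinitely many $N$ there is an instance with $n_x=n_u=1$, $G=O(1)$ and $d=O(N^2)$ on which every convex formulation with margin $\frac1{16}$ and tolerance $\eta<\frac12$ has $\log r=\Omega(N^a)$.
\end{proposition}

\begin{proof}
The threshold degree of a Boolean function is the least degree of a polynomial that is positive on its true inputs and negative on its false inputs. Sherstov \cite{minsky} proved that for each fixed $k$ there are $\{\wedge,\vee\}$-formulas of depth $k$, with arbitrarily large numbers $m$ of leaves, whose threshold degree is $D=\Omega(m^{(k-1)/(2k-1)})$. Choose $k$ so that this exponent exceeds $a$. Giving the leaves distinct unnegated variables does not lower the threshold degree. By inserting unary gates, we may assume that all leaves have the same constant depth $\ell$ and that the type of a gate depends only on its height.

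List the leaves from left to right at times $1,\dots,m$, one per slot. A plus selects the literal $p$ and a minus selects $\bar p$. For $0\le i\le\ell$, a position also carries $e_i$ if it is the last leaf below its ancestor of height $i$, and $\bar e_i$ otherwise. Put $\varphi_0=p$ and
\[
\varphi_i=\begin{cases}
\varphi_{i-1}\vee\big(\bar e_i\until(\bar e_i\wedge e_{i-1}\wedge\bigcirc\varphi_{i-1})\big)&\text{for $\vee$-gates at height $i$},\\
\varphi_{i-1}\wedge\big((\bar e_{i-1}\vee\bigcirc\varphi_{i-1})\until e_i\big)&\text{for $\wedge$-gates at height $i$}.
\end{cases}
\]
By induction, $\varphi_i$ holds at the first leaf of a gate of height $i$ exactly when that gate is true. Define $\bar\varphi_i$ from $\bar p$ with the two rules exchanged, so that it expresses falsity. The specification is
\[
\bigcirc\big((\varphi_\ell\wedge\Diamond o_1)\vee(\bar\varphi_\ell\wedge\Diamond o_2)\big).
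\]
Both scripts show the empty letter at time $0$, and script $j\in\{1,2\}$ shows $o_j$ at time $N=m+1$. Then $E_1$ and $E_2$ are the true and the false inputs, so (T1) holds. No polynomial of degree less than $D$ separates them. Hence the convex hulls of their moment vectors meet, which gives (T2). Apply Lemma~\ref{lem:lift} with $n_s=2$.
\end{proof}

\section{Conclusions}
We have shown that robust LTL synthesis from disturbance data can be done by convex programming alone, if one competes with parametrized policies that have a margin and allows the output to leave their class. For uniformly stabilizable systems of fixed dimension and a fixed margin, time and sample size are $2^{\tilde O(\sqrt N)}$ under arbitrary correlation in time.

The size of the best convex formulation separates the tasks. Those whose violations have bounded witnesses admit quasi-polynomial formulations. At small tolerance, every other LTL task is as hard as reaching a target, up to logarithmic factors in the exponent. Specifications that count need exponential size.

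Three questions remain open. We do not know whether locally refutable tasks have formulations of polynomial size, or what the right exponent is for $\Diamond p$ at constant tolerance. Our lower bounds also do not exclude faster algorithms that choose their variables after seeing the data.

\appendix

\section{Proof of Lemma~\ref{lem:soft}}\label{app:soft}
We use two closure rules for soft versions.

\emph{Decision trees.} Suppose a decision tree of depth $t$ asks queries that have soft versions of degree $D'$ and error $\varepsilon$. Answer each query at random according to its soft version. The output distribution is a soft version of degree $tD'$ and error $t\varepsilon$.

\emph{Disjunctions.} Suppose $m$ bits have soft versions of degree $D'$ and error $\varepsilon\le\frac12$. Let $x\in[0,m]$ be the sum of their probabilities of the value $1$. With $\ell=\lceil\sqrt m\log_2(1/\varepsilon)\rceil$, put
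\[
p(x)=\Big(T_\ell\big(1+\tfrac{1/2-x}m\big)\Big/T_\ell\big(1+\tfrac1{2m}\big)\Big)^2 .
\]
This polynomial maps $[0,m]$ into $[0,1]$, and $p(0)=1$. If some bit is $1$, then $x\ge\frac12$ and $p(x)\le4\varepsilon^2$ by \eqref{eq:cheb}. If all bits are $0$, then $x\le m\varepsilon$. Markov's inequality for derivatives gives $|p'|\le4\ell^2/m$, so $p(x)\ge1-4\ell^2\varepsilon$. Thus $(p,1-p)$ is a soft version of the disjunction, with degree $2\ell D'$ and error $4\ell^2\varepsilon$.

Cut the word into blocks of length $s$ and a shorter remainder. It suffices to treat products of at most $N$ elements of the monoid $M^1$ obtained by adding the identity to $M$. This monoid is aperiodic because $L$ is not counting. We use two standard facts on Green's relations \cite{pin}. If $x$ and $xy$ generate the same two-sided ideal of a finite monoid, then they generate the same right ideal, and symmetrically on the left. In an aperiodic monoid, an element is determined by the right ideal and the left ideal that it generates.

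For an ideal $I$, let $\chi_I$ map a sequence to its product if that lies outside $I$, and to $\bot$ otherwise. For $I=M^1$ this function is constant, and for $I=\emptyset$ it is the product. Given a nonempty ideal $I'$, let $J$ be a maximal $\mathcal J$-class in $I'$, so that $I=I'\setminus J$ is an ideal. Suppose that $\chi_{I'}$ has soft versions of error $\varepsilon$ and degree $D'\sqrt m$, with $D'\ge1$, for all lengths $m\le2N$. We construct soft versions of $\chi_I$.

Define a procedure \textsc{Guess} on an interval. It queries $\chi_{I'}$ and returns the answer unless it is $\bot$. In that case it finds, by binary search, the shortest prefix and the shortest suffix whose products $x$ and $x'$ lie in $I'$. It reads $x$ and $x'$ with $O(1)$ further queries to $\chi_{I'}$ and to single elements. If the product of the interval is outside $I$, then it lies in $J$, as do $x$ and $x'$. By the two facts it is the unique element with the right ideal of $x$ and the left ideal of $x'$. \textsc{Guess} returns that element, or an arbitrary one if there is none. It makes $O(\log N)$ queries and is correct whenever the product is outside $I$.

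Pad the sequence with identities until its length is a power of two. \emph{Flag} a dyadic interval if it is a single element of $I$, or if the product of the guesses for its two halves lies in $I$. If the total product is outside $I$, then so is the product of every interval. All guesses are then correct and nothing is flagged. If the total product is in $I$, then a minimal dyadic interval with product in $I$ is flagged. Hence $\chi_I$ equals $\bot$ if some interval is flagged, and equals \textsc{Guess} of the whole sequence otherwise.

At scale $2^j$ there are $O(m/2^j)$ flags, each of degree $O(D'2^{j/2}\log N)$. Take their disjunction at each scale, and combine the scales by a decision tree. This gives a soft version of $\chi_I$ with degree $O(D'\sqrt m\log^2N\log(1/\varepsilon))$ and error $\varepsilon\,(N\log(1/\varepsilon))^{O(1)}$. There are at most $|M^1|$ such steps. Starting from $\varepsilon=(\delta/N)^C$, for a large constant $C$, gives the stated degree and error. All operations are explicit sums and products, and they can be expanded in time $N^{O(D_0)}$. \qed

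\section{Proof of Lemma~\ref{lem:alternative}}\label{app:alternative}
Statement (a) implies local refutability. Statement (b) excludes it, because a refutation of $\alpha v_0^m\omega$ must meet all $m$ blocks. So it suffices to prove that one of them holds. Consider the following decidable condition, a form of the inequality of Pin and Weil \cite{pinweil}:
\begin{quote}
$(*)$ For all $q\in Q$, $\sm\in M$ and idempotent $\se\in M$, every word accepted from $q\,\se\sm\se$ is accepted from $q\,\se$.
\end{quote}

Suppose $(*)$ fails, with $\omega$ accepted from $q\,\se\sm\se$ but not from $q\,\se$. Let $\alpha$ be a nonempty word leading to $q\,\se$. Let $v_0$ and $v'$ be words of length $s$ that induce $\se$ and $\se\sm\se$, and let $v_1$ be their letterwise union. Then $\alpha v_0^m\omega\notin L$. A word with at least one block $v_1$ contains, letter by letter, a word $\alpha v_0^iv'v_0^j\omega\in L$. Monotonicity gives (b).

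Now suppose $(*)$ holds, and put $T=s(|M|+1)$. The \emph{context} of a word $u$ consists of $|u|\bmod s$ and its last $\min(|u|,T)$ letters. The contexts form a finite directed graph, with one edge for each appended letter. A word is a walk that starts at the empty context. Its edge at time $k$ is determined by $k$ and the letters in $I_k$.

\emph{Inserting a closed walk into the walk of a rejected word gives a rejected word.} A nonempty closed walk must be based at a context that holds a word $W$ of length $T$. It spells a word $X$ whose length is a multiple of $s$, and $WX$ ends with $W$. Two of the prefixes of $W$ of lengths $s,2s,\dots,T$ induce the same map. Hence $W=W'W''$ with $[W']\sm=[W']$ for some $\sm\in M$. The idempotent power $\se$ of $\sm$ also satisfies $[W']\se=[W']$. Deleting the final $W''$ from $WX$ leaves a word that begins and ends with $W'$. Write it as $W'Y$. Then $|Y|=|X|$, so $[Y]\in M$, and
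\[
[WX]=[W']\,\se[Y]\se\,[W''],\qquad[W]=[W']\,\se\,[W''] .
\]
Condition $(*)$ now proves the claim.

Let $t_0$ be $|Q|$ times the number of contexts. Mark time $k$ if appending its edge to the list of marked edges creates a new subsequence of length at most $t_0$. The number of marks is bounded by the number of edge sequences of length at most $t_0$, which is a constant. By induction, the marked list has the same subsequences of length at most $t_0$ as the whole walk.

Let $a\notin L$. Erase loops from its run on pairs of a context and a state. This leaves a walk $\bar a$ of length less than $t_0$ with the same final context and state, so $\bar a$ is rejected. It is a subsequence of the walk of $a$, and hence of the marked list.

Let $a'$ have the same length as $a$ and agree with it on $I_N$ and on the marked windows. The walk of $a'$ then contains $\bar a$ as a subsequence and has the same endpoints. Its pieces before, between and after the edges of $\bar a$ are closed walks. By the claim, $a'$ is rejected. This proves (a). \qed

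\end{document}
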